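# Tight Curvature Dependence for Generalization of Hyperbolic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic neural networks (HNNs) compute in a space of curvature $-c$, and their test error depends on $c$. Fan et al. (2025) bounded this error by the training loss, a sharpness term, and a remainder. The geometric part of their remainder does not decrease with the sample size $n$. In this paper, we determine the remainder that is actually needed. We first show that all geometric terms can be deleted, for every architecture, curvature, and tangent point. We then prove a dimension-free bound of order $\Gamma(c)/\sqrt n$ for deep norm-bounded HNNs, with an explicit curvature factor $\Gamma(c)$. This bound also covers learned curvatures. Finally, we prove a lower bound that matches it in high dimension, up to a factor depending only on the depth. The lower bound holds with the sharpness term present, for small perturbation radii independent of $n$ and of the dimension.

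**Keywords:** Hyperbolic neural networks, Curvature, Generalization bound, Sharpness, Rademacher complexity.

## 1 Introduction

Hyperbolic neural networks (Ganea et al., 2018) are designed for hierarchical data, and their curvature is commonly tuned or learned. To explain its effect, Fan et al. (2025, Theorem 8) state that an HNN with parameters $w\in\mathbb R^d$, curvature $-c$, and tangent point $y$ satisfies, with probability $1-\delta$,

$$
\mathcal L_{\mathcal D}(w,c,y)\le \mathcal L_{\mathcal S}(w,c,y)+\mathcal L^{\rm sharp}_{\mathcal S}+\mathcal E'_{\rm gen}+\mathcal E_{\rm geo}. \tag{1}
$$

Here $\mathcal L^{\rm sharp}_{\mathcal S}$ is the largest increase of the training loss within distance $\rho$ of $w$, and

$$
\mathcal E'_{\rm gen}=\sqrt{\frac{d\log\!\big(1+\frac{\|w\|^2}{\rho^2}(1+\sqrt{\log (n)/d})^2\big)+4\log\frac n\delta+8\log(6n+3d)}{n-1}}
$$

is the Euclidean remainder of Foret et al. (2021). The quantity $\mathcal E_{\rm geo}$ is a sum of four terms that compare the HNN with a Euclidean network having the same weights.

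These four terms do not depend on $n$. At a fixed $c>0$, the remainder in (1) therefore stays positive however much data is collected. The bound also grows with the number of parameters, and it leaves open whether curvature has a statistical cost beyond its effect on sharpness.

In this paper, we address these questions. We remove $\mathcal E_{\rm geo}$ from (1), and we identify the cost of curvature in a dimension-free bound. Put $\kappa=2\sqrt c$ and $\operatorname{shc}t=\sinh(t)/t$, with $\operatorname{shc}0=1$. The cost is the factor

$$
\Gamma(c)=e^{\kappa B_L}\operatorname{shc}(\kappa R)\prod_{l\in J}\operatorname{shc}(\kappa B_l), \tag{2}
$$

where $R$ bounds the last feature, $B_L$ bounds the last Möbius bias, and the $B_l$ with $l\in J$ bound the hidden Möbius biases. The sizes of the hidden features do not appear in (2).

Our contributions are the following.

- We prove (1) with $\mathcal E_{\rm geo}=0$, with a smaller statistical term, and with a fast rate when the perturbed training loss is small (Theorem 4).
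- We find the Lipschitz constants of hyperbolic blocks up to absolute factors (Theorems 1 and 2, Proposition 1).
- We prove a dimension-free bound proportional to $\Gamma(c)/\sqrt n$ (Theorem 5), and extend it to learned curvatures (Corollary 1).
- We prove that $\Gamma(c)$ is optimal at every fixed depth, even for bounds containing a small-radius sharpness term (Theorem 6).

## 2 Related Work

### 2.1 Hyperbolic Neural Networks

Ganea et al. (2018) built Möbius layers and hyperbolic multinomial logistic regression (MLR) on the gyrovector calculus of Ungar (2008). Guo et al. (2022) introduced feature clipping. The survey of Alvarado (2026) records two observations relevant here. Consecutive changes of chart cancel unless an operation such as a Möbius bias separates them, and a change of curvature can be offset by rescaling. We use the latter in Corollary 1.

### 2.2 Generalization in Hyperbolic Spaces

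The closest work is Fan et al. (2025), whose model and sharpness term we adopt. Suzuki et al. (2021) give upper bounds for graph embeddings that are exponential in the embedding radius. Alvarado et al. (2023) obtain bounds governed by the product of $\sqrt c$ and the dimension. Sarkar (2025) treats Lipschitz networks on manifolds, with rates that deteriorate with the dimension. Rawal and Vishwanath (2026) find minimax rates for learning a hierarchy through a given tree embedding. We study learned embeddings, and we know of no earlier matching dimension-free upper and lower bounds for HNNs.

### 2.3 Flat Minima and Norm-Based Bounds

The theorem of Foret et al. (2021), on which (1) rests, assumes that Gaussian weight perturbations do not decrease the population loss. Theorem 4 does not need this assumption. Truong et al. (2023) give a Riemannian version with an additive term of order $\rho^2$.

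Our packing estimate follows Blichfeldt (1929). Our norm-based bound combines layer peeling (Neyshabur et al., 2015; Golowich et al., 2018) with vector contraction (Maurer, 2016). The additional step is a reduction of each Möbius layer to boundedly many scalar features. The slightly biased labels in our lower bound are a classical device (Anthony and Bartlett, 1999).

## 3 Lipschitz Analysis of HNNs

We describe the networks in Section 3.1, bound their Lipschitz constants in Section 3.2, and show in Section 3.3 that these constants are attained.

### 3.1 Hyperbolic Neural Networks

On the Poincaré ball $\{x:c\|x\|^2<1\}$, with distance $d^c$ and conformal factor $\lambda_x=2/(1-c\|x\|^2)$, set

$$
x\oplus b=\frac{(1+2c\langle x,b\rangle+c\|b\|^2)x+(1-c\|x\|^2)b}{1+2c\langle x,b\rangle+c^2\|x\|^2\|b\|^2},\qquad
\operatorname{expm}_0(z)=\frac{\tanh(\sqrt c\|z\|)}{\sqrt c\|z\|}z .
$$

Let $\operatorname{expm}_y(z)=y\oplus\operatorname{expm}_0(\lambda_yz/2)$, with inverse $\operatorname{logm}_y$. An HNN computes an embedding $h$ by applying blocks

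$$
x\mapsto \operatorname{expm}_y\big(f_a(\operatorname{logm}_y x)\big)\oplus b, \tag{3}
$$

where $f_a$ is a Euclidean network. It then outputs the $K$ logits

$$
g_k=\frac{\lambda_{b_k'}\|a_k'\|}{\sqrt c}\sinh^{-1}\frac{2\sqrt c\,\langle -b_k'\oplus h,a_k'\rangle}{(1-c\|{-b_k'}\oplus h\|^2)\|a_k'\|}.
$$

We write $b=\operatorname{expm}_0(\beta)$ and $b'_k=\operatorname{expm}_0(\beta'_k)$, so that all parameters form a vector $w\in\mathbb R^d$.

The loss $\ell(g,\iota)$ at label $\iota$ takes values in $[0,1]$. Its means over a distribution $\mathcal D$ and over an i.i.d. sample $\mathcal S$ of size $n\ge2$ are $\mathcal L_{\mathcal D}$ and $\mathcal L_{\mathcal S}$. We omit $c,y$ from the notation and put

$$
\mathcal L^\rho_{\mathcal S}(w)=\max_{\|\epsilon\|\le\rho}\mathcal L_{\mathcal S}(w+\epsilon)=\mathcal L_{\mathcal S}(w)+\mathcal L_{\mathcal S}^{\rm sharp}.
$$

**Norm-bounded HNNs.** Theorem 4 applies to every architecture. For the other generalization results, fix a depth $L$, widths $m_0,\dots,m_L$, and a set $J\subseteq\{1,\dots,L-1\}$ of hidden hyperbolic layers. Starting from $v_0=\operatorname{logm}_0(-y\oplus x)$, define

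$$
\begin{aligned}
z_l&=W_lv_{l-1}+\tau_l &&(1\le l\le L),\\
v_l&=\operatorname{ReLU}(z_l)&&(l<L,\ l\notin J),\\
v_l&=\operatorname{logm}_0\big(\operatorname{expm}_0(z_l)\oplus\operatorname{expm}_0(\beta_l)\big)&&(l\in J),\\
h&=\big(y\oplus\operatorname{expm}_0(\operatorname{clip}_rz_L)\big)\oplus\operatorname{expm}_0(\beta_L).
\end{aligned} \tag{4}
$$

Here $\operatorname{clip}_r$ projects onto the Euclidean ball of radius $r$. For $J=\emptyset$, this is one block (3) with an arbitrary tangent point, as in (1). The factor $\lambda_y/2$ is absorbed into the $\tau_l$ and $r$. For $y=0$, it is a stack of $|J|+1$ blocks.

We assume $\|v_0\|\le X$ and $r\le R$. The class $\mathcal W$ consists of the parameters with

$$
\|W_l\|_F\le M_l,\quad\|\tau_l\|\le X,\quad\|\beta_l\|\le B_l,\quad\lambda_{b_k'}\|a_k'\|\le\Lambda,\quad d^c(y,b_k')\le2(R+B_L).
$$

We normalize so that $M_l\ge1$ and $B_l,R\le X$. With $\Gamma(c)$ from (2), set

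$$
\Gamma_L=e^{\kappa B_L}\operatorname{shc}(\kappa R),\qquad \mathcal C(c)=\Gamma(c)\,\Lambda X\prod_{l=1}^LM_l .
$$

**Discussion about assumptions.** The normalization can be arranged by enlarging $M_l$ and $X$. An unclipped network is covered by taking $r$ so large that clipping is inactive. The constraint on $b_k'$ places it in the ball containing all possible embeddings. A loss that is Lipschitz in the predicted probabilities, as in Fan et al. (2025), is bounded and Lipschitz in the logits. We make no assumption on angles.

### 3.2 Lipschitz Continuity of Hyperbolic Operations

The map $x\mapsto(1+c\|x\|^2,\,2\sqrt c\,x)/(1-c\|x\|^2)$ sends the ball to the hyperboloid $\{p=(p_0,\bar p):p_0=\sqrt{1+\|\bar p\|^2}\}$. We denote the origin of the hyperboloid by $o$ and its distance by $\operatorname{dist}=\sqrt c\,d^c$. For the rest of Section 3 we work at this unit curvature.

For a vector $\zeta$, write $t=\|\zeta\|$ and $\hat\zeta=\zeta/t$. Let $\operatorname{Exp}\zeta=(\cosh t,\sinh t\,\hat\zeta)$, with inverse $\operatorname{Log}$. Then $\operatorname{expm}_0(z)$ becomes $\operatorname{Exp}(\kappa z)$. Left Möbius addition of $\operatorname{Exp}\zeta$ becomes the Lorentz boost (Ungar, 2008; Alvarado, 2026, §3.2)

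$$
T_\zeta=e^{\mathsf A(\zeta)},\qquad \mathsf A(u)p=(\langle u,\bar p\rangle,\ p_0u).
$$

In polar coordinates, the metric stretches angular directions at radius $\omega$ by $\operatorname{shc}\omega$. Hence $\operatorname{Log}$ is 1-Lipschitz, and $\operatorname{Exp}$ is $\operatorname{shc}(R)$-Lipschitz on the ball of radius $R$.

For a unit vector $e\perp\zeta$, let $\Omega=e\hat\zeta^\top-\hat\zeta e^\top$ act on $\bar p$. The commutators $[\mathsf A(\hat\zeta),\Omega]=-\mathsf A(e)$ and $[\mathsf A(\hat\zeta),\mathsf A(e)]=-\Omega$ give $T_\zeta^{\pm1}\Omega T_\zeta^{\mp1}=\cosh t\,\Omega\mp\sinh t\,\mathsf A(e)$. Rotating $\zeta$ conjugates $T=T_\zeta$, so

$$
\begin{aligned}
\partial_{\hat\zeta}T&=\mathsf A(\hat\zeta)T=T\mathsf A(\hat\zeta),\\
t\,\partial_eT&=\Omega T-T\Omega\\
&=\big(\sinh t\,\mathsf A(e)-(\cosh t-1)\Omega\big)T\\
&=T\big(\sinh t\,\mathsf A(e)+(\cosh t-1)\Omega\big).
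\end{aligned} \tag{5}
$$

At a point $p$ of radius $\omega$, the tangent vectors $\mathsf A(u)p$ and $\Omega p$ have lengths at most $\|u\|\cosh\omega$ and $\sinh\omega$.

We begin with the last block.

**Theorem 1.** *Let $H_y(\zeta,\beta)=-y\oplus\big((y\oplus\operatorname{Exp}\zeta)\oplus\operatorname{Exp}\beta\big)$. For $\|\zeta\|,\|\zeta'\|\le R$ and $\|\beta\|,\|\beta'\|\le B$, we have $\operatorname{dist}(o,H_y(\zeta,\beta))\le R+B$ and*

$$
\operatorname{dist}\big(H_y(\zeta,\beta),H_y(\zeta',\beta')\big)\le e^B\operatorname{shc}(R)\big(\|\zeta-\zeta'\|+\|\beta-\beta'\|\big).
$$

*Proof.* Move an arbitrary $\zeta\neq0$ with velocity $\alpha\hat\zeta+\alpha'e$. The point $x=\operatorname{Exp}\zeta$ has speed $\|u\|$, where $u=\alpha\hat\zeta+\alpha'\operatorname{shc}(t)e$. By (5), $\dot T=T(\mathsf A(u)+\alpha''\Omega)$ with $|\alpha''|=|\alpha'|(\cosh t-1)/t\le\|u\|$. Thus $T\operatorname{Exp}\beta$ has speed at most $\|u\|(\cosh B+\sinh B)$. In other words, $x\mapsto x\oplus\operatorname{Exp}\beta$ is $e^B$-Lipschitz on the whole space.

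Left additions are isometries, so the claimed constant in $\zeta$ follows. For the same reason, the constant in $\beta$ is at most $\operatorname{shc}B\le e^B$. The radius bound is the triangle inequality. ∎

Applying Theorem 1 to a hidden block would cost a factor exponential in the size of the hidden feature. The logarithmic map that follows the block cancels this factor.

**Theorem 2.** *Let $\Psi(\zeta,\beta)=\operatorname{Log}(T_\zeta\operatorname{Exp}\beta)$. For all $\zeta,\zeta'$ and all $\|\beta\|,\|\beta'\|\le B$, we have $\|\Psi(\zeta,\beta)\|\le\|\zeta\|+B$ and*

$$
\|\Psi(\zeta,\beta)-\Psi(\zeta',\beta')\|\le\operatorname{shc}(B)\big(6\|\zeta-\zeta'\|+\|\beta-\beta'\|\big).
$$

*Proof.* The norm bound and the constant in $\beta$ follow as before. Let $p=T_\zeta\operatorname{Exp}\beta$ have radius $\omega\le t+B$.

If $p$ has velocity $\Omega p$, then $\operatorname{Log}p$ has speed at most $\omega$. If it has velocity $\mathsf A(u)p$, where the unit vector $u$ makes angle $\theta$ with $\bar p$, then $\operatorname{Log}p$ has speed

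$$
\sqrt{\cos^2\theta+(\omega\coth\omega)^2\sin^2\theta}\le1+\omega\sin\theta, \tag{6}
$$

because $\omega\coth\omega\le1+\omega$.

*Radial derivative.* Here $u=\hat\zeta$. The boost preserves the spatial component orthogonal to $\hat\zeta$, so $\sinh(\omega\sin\theta)\le\sin\theta\sinh\omega\le\sinh B$. By (6), the speed is at most $1+B\le2+B^2/3\le2\operatorname{shc}B$.

*Transverse derivative.* If $t\ge B/2$, the first expression for $t\,\partial_eT$ in (5) bounds the speed by

$$
(\omega+\sinh B)/t\le3+2\operatorname{shc}B\le5\operatorname{shc}B.
$$

If $t<B/2$, the second expression and (6) bound it by

$$
\operatorname{shc}(t)(1+2\omega)\le\operatorname{shc}(B/2)(1+3B)\le5\operatorname{shc}(B/2)\cosh(B/2)=5\operatorname{shc}B,
$$

where we used $1+3B\le5(1+B^2/8)$. Since $\Psi$ is smooth and $\sqrt{2^2+5^2}<6$, the claim follows. ∎

We turn to the classifier. For a unit vector $\nu$ and $s\in\mathbb R$, let

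$$
D_{\nu,s}(p)=\sinh^{-1}\big(\cosh s\,\langle\nu,\bar p\rangle-p_0\sinh s\big).
$$

These functions are exactly the signed distances to hyperbolic hyperplanes. They are 1-Lipschitz in $p$, and $D_{\nu,s}(o)=-s$. The logit $g_k$ is $\Lambda_k=\lambda_{b_k'}\|a_k'\|$ times the signed $d^c$-distance from $h$ to a hyperplane through $b_k'$ (Ganea et al., 2018). Translating by $-y$, we obtain for $w\in\mathcal W$

$$
g_k=\frac{2\Lambda_k}{\kappa}D_{\nu_k,s_k}\big(H_y(\kappa\operatorname{clip}_rz_L,\kappa\beta_L)\big),\qquad|s_k|\le\kappa(R+B_L). \tag{7}
$$

**Theorem 3.** *Fix $\omega>0$ and let $\chi(s)=\int_0^s(1+\cosh\omega/\cosh t)\,dt$. If $\operatorname{dist}(o,p)\le\omega$, then*

$$
|D_{\nu,s}(p)-D_{\nu',s'}(p)|\le\sinh\omega\,\|\nu-\nu'\|+|\chi(s)-\chi(s')|.
$$

*Moreover, $|\chi(s)|\le3\sinh\omega$ for $|s|\le\omega$.*

*Proof.* Choose an orthogonal map $O$ with $O\nu'=\nu$ and $\|O-I\|_{\rm op}=\|\nu-\nu'\|$. Then $D_{\nu',s}(p)=D_{\nu,s}(Op)$, and

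$$
\operatorname{dist}(p,Op)\le2\sinh\big(\operatorname{dist}(p,Op)/2\big)=\|\bar p-O\bar p\|\le\sinh\omega\,\|\nu-\nu'\|.
$$

Next, write $D=D_{\nu,s}(p)$ and $Y=p_0\cosh s-\langle\nu,\bar p\rangle\sinh s>0$. Then $\partial_sD=-Y/\cosh D$ and $p_0=Y\cosh s+\sinh s\sinh D$. Hence $Y\le p_0/\cosh s+\cosh D$, and $|\partial_sD|\le\chi'(s)$.

Finally, $|\chi(s)|\le\omega+\cosh\omega\min\{\omega,\pi/2\}\le3\sinh\omega$, since $\min\{\omega,\pi/2\}\le2\tanh\omega$. ∎

### 3.3 Tightness of the Lipschitz Constants

**Proposition 1.** *Let $e_1,e_2$ be orthonormal.*

*(a) If $0\le\xi\le1/(6\operatorname{shc}B)$, then*

$$
\tfrac13\operatorname{shc}(B)\,\xi\le\langle e_2,\Psi(-Be_1+\xi e_2,Be_1)\rangle\le6\operatorname{shc}(B)\,\xi .
$$

*(b) If $0\le\xi\le R$ and $p=H_0(\operatorname{clip}_R(Re_1+\xi e_2),Be_1)$, then $\langle e_2,\bar p\rangle\ge\frac13e^B\operatorname{shc}(R)\,\xi$, with equality at $\xi=0$.*

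*Proof.* For $\zeta=t(\cos\theta\,e_1+\sin\theta\,e_2)$, the $e_2$-coordinate of $T_\zeta\operatorname{Exp}(Be_1)$ is

$$
\sin\theta\,\big[\sinh t\cosh B+(\cosh t-1)\sinh B\cos\theta\big]. \tag{8}
$$

(a) We have $\Psi(-Be_1,Be_1)=0$. Theorem 2 therefore gives the upper bound and shows that the output has norm at most 1.

For $\xi>0$, we have $B\le t\le B+1$ and $\sin\theta=\xi/t$. The bracket in (8) is at least $\sinh(t-B)+\sinh B$. This is at least $t\operatorname{shc}(B)/2$: use $t\le2B$ if $B\ge1$, and $\operatorname{shc}B\le2$ if $B<1$. The map $\operatorname{Log}$ multiplies the spatial part by at least $1/\operatorname{shc}(1)>2/3$.

(b) Here $t=R$, $\cos\theta\ge0$, and $\sin\theta\ge\xi/(\sqrt2R)$. Apply (8) and $\cosh B\ge e^B/2$. ∎

## 4 Generalization Analyses in HNNs

### 4.1 A Sharpness Bound without Geometric Terms

We need one auxiliary lemma, proved by the method of Blichfeldt (1929).

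**Lemma 1.** *A set of points of norm at most $t$ in $\mathbb R^d$, with pairwise distances at least $\rho$, has at most $(d+2)(1+2t^2/\rho^2)^{d/2}$ elements.*

*Proof.* Scale so that $\rho=1$. Any $k$ of the points $u_j$ satisfy, for every $x$,

$$
\sum_j\|x-u_j\|^2\ge\frac1k\sum_{i<j}\|u_i-u_j\|^2\ge\frac{k-1}2.
$$

Applying this to the points within distance $1/\sqrt2$ of $x$ gives $\sum_j(1-2\|x-u_j\|^2)_+\le1$.

Integrate over the centered ball of radius $\sqrt{t^2+1/2}$. This ball contains each half-ball $\{u_j+\xi:\|\xi\|^2\le1/2,\ \langle\xi,u_j\rangle\le0\}$. Each summand thus contributes at least $1/(d+2)$ times the volume of a ball of radius $1/\sqrt2$. Comparing volumes proves the claim. ∎

**Theorem 4.** *Fix any architecture, any $c$ and $y$, and $\rho>0$. Suppose that the loss is continuous in $w$, and put*

$$
\Delta(w)=\frac d2\log\Big(1+\frac{2\|w\|^2}{\rho^2}\Big)+1+\log\frac{2n(d+2)}\delta .
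$$

*With probability at least $1-\delta$, every $w\in\mathbb R^d$ satisfies*

$$
\mathcal L_{\mathcal D}(w)\le\mathcal L_{\mathcal S}(w)+\mathcal L_{\mathcal S}^{\rm sharp}+\min\left\{\sqrt{\frac{\Delta(w)}{2n}},\ \sqrt{\frac{2\mathcal L^\rho_{\mathcal S}(w)\Delta(w)}n}+\frac{2\Delta(w)}n\right\}.
$$

*The last term is at most $\mathcal E'_{\rm gen}/\sqrt2$.*

*Proof.* For $j=1,\dots,2n$, consider the compact ball on which $\frac d2\log(1+2\|w\|^2/\rho^2)\le j$. Select a maximizer of $\mathcal L_{\mathcal D}$ on this ball, delete the open $\rho$-ball around it, and repeat on the compact set that remains.

By Lemma 1, the process ends with a set $V_j$ of at most $(d+2)e^j$ points. This set does not depend on $\mathcal S$. For each $w$ in the ball, the point $u\in V_j$ that deleted it satisfies

$$
\mathcal L_{\mathcal D}(w)\le\mathcal L_{\mathcal D}(u),\qquad\mathcal L_{\mathcal S}(u)\le\mathcal L^\rho_{\mathcal S}(w). \tag{9}
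$$

Let $\Delta_j=j+\log(2n(d+2)/\delta)$. For a fixed $u\in V_j$, write $p=\mathcal L_{\mathcal D}(u)$ and $q=\mathcal L_{\mathcal S}(u)$, and let $\operatorname{kl}$ be the binary relative entropy. By Hoeffding (1963, Theorem 1), the event that $q<p$ and $\operatorname{kl}(q\|p)>\Delta_j/n$ has probability at most $e^{-\Delta_j}$. These probabilities sum to at most $\delta$ over all $j$ and $u$.

For $q<p$, we have $\operatorname{kl}(q\|p)\ge(p-q)^2\max\{2,1/(2p)\}$. Outside the exceptional events, therefore,

$$
p\le q+\min\big\{\sqrt{\Delta_j/(2n)},\ \sqrt{2q\Delta_j/n}+2\Delta_j/n\big\}.
$$

The right side is increasing in $q$ and in $\Delta_j$.

Given $w$, take $j=\lfloor\frac d2\log(1+2\|w\|^2/\rho^2)\rfloor+1$, so that $\Delta_j\le\Delta(w)$. If $j\le2n$, apply (9). Otherwise the stated remainder exceeds 1.

Finally, $\log(1+2t^2)\le2\log(1+t^2)$ shows that $\Delta(w)$ is at most the numerator under the root in $\mathcal E'_{\rm gen}$. ∎

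### 4.2 A Dimension-Free Bound

For a fixed sample and independent uniform signs $\sigma_i$, write $\mathfrak R(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i,\iota_i)$. We use the following standard facts. The first two are in Mohri et al. (2018).

- **Symmetrization.** With probability $1-\delta$, the largest gap $\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}$ over a $[0,1]$-valued loss class is at most $2\,\mathbb E\,\mathfrak R+\sqrt{\log(1/\delta)/(2n)}$.
- **Scalar contraction.** Composing a real-valued class with a 1-Lipschitz function does not increase $\mathfrak R$.
- **Vector contraction** (Maurer, 2016). For 1-Lipschitz functions $F_i$ on Euclidean $\mathbb R^k$ and independent signs $\sigma_{ij}$,
$$\mathbb E\sup_f\sum_i\sigma_iF_i(f(x_i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).$$

Suppose that $|F(\xi)-F(\xi')|\le\sum_{j\le k}c_j|\xi_j-\xi_j'|$ on the set of values taken by $f=(f_1,\dots,f_k)$. Lipschitz extension and vector contraction give

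$$
\mathfrak R\{F\circ f\}\le\sqrt{2k}\sum_jc_j\,\mathfrak R\{f_j\}. \tag{10}
$$

A class of constant functions bounded by $X$ has complexity at most $X/\sqrt n$.

**Lemma 2.** *Let $v$ range over a class of vector-valued maps, and put $\mathfrak r=\mathfrak R\{\langle u,v\rangle:\|u\|\le1\}$. Let $z=Wv+\tau$, where $\|W\|_F\le M$ and $\|\tau\|\le X$. As $u$ ranges over the unit ball and $P$ over orthogonal projections, each of the classes*

$$
\{\langle u,z\rangle\},\qquad\{\|Pz\|\},\qquad\{\langle u,\operatorname{ReLU}z\rangle\}
$$

*has complexity at most $3\alpha$, where $\alpha=M\mathfrak r+X/\sqrt n$.*

*Proof.* The first class has complexity at most $\alpha$ by linearity.

Put $\tilde v=(v,X/M)$ and $\tilde W=(W,M\tau/X)$. Then $z=\tilde W\tilde v$ and $\|\tilde W\|_F\le\sqrt2M$. For $\varphi\in\{|\cdot|,\pm\operatorname{ReLU}\}$, let

$$
Z_\varphi=\sup_{v,\ \|\tilde u\|\le1}\frac1n\sum_i\sigma_i\varphi(\langle\tilde u,\tilde v(x_i)\rangle)\ge0 .
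$$

Scalar contraction gives $\mathbb EZ_\varphi\le\alpha/M$.

For a standard Gaussian vector $\mathsf g$, we have $\|Pz\|=\sqrt{\pi/2}\;\mathbb E_{\mathsf g}|\langle\tilde W^\top P\mathsf g,\tilde v\rangle|$ and $\mathbb E\|\tilde W^\top P\mathsf g\|\le\sqrt2M$. By homogeneity, the signed average of $\|Pz\|$ is at most $\sqrt\pi MZ_{|\cdot|}$.

The rows $\tilde w_j$ of $\tilde W$ satisfy $\sum_j|u_j|\|\tilde w_j\|\le\sqrt2M$. Hence the signed average of $\langle u,\operatorname{ReLU}z\rangle$ is at most $\sqrt2M(Z_{\operatorname{ReLU}}+Z_{-\operatorname{ReLU}})$. Taking expectations finishes the proof. ∎

**Theorem 5.** *Suppose that $\ell$ is $G$-Lipschitz in the logits, and fix $c$ and $y$. With probability at least $1-\delta$, every $w\in\mathcal W$ and every $r\le R$ satisfy*

$$
\mathcal L_{\mathcal D}(w)\le\mathcal L_{\mathcal S}(w)+C_0^L\,GK\,\frac{\mathcal C(c)}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}},
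$$

*where $C_0$ is an absolute constant. The remainder depends neither on the widths nor on $y$.*

*Proof.* Below, $C$ denotes absolute constants. Padding with zeros, we may assume that all widths are at least 4. Let

$$
\mathfrak r_l=\mathfrak R\{\langle u,v_l\rangle:\|u\|\le1,\ w\in\mathcal W\},\qquad Q_l=X\prod_{j\le l}M_j\prod_{j\in J,\,j\le l}\operatorname{shc}(\kappa B_j).
$$

We claim that, for a sufficiently large absolute constant $C_1\ge3$ and all $l<L$,

$$
\mathfrak r_l\le C_1^lQ_l/\sqrt n,\qquad\|v_l\|\le3^lQ_l. \tag{11}
$$

This holds for $l=0$ by Cauchy–Schwarz. Assume it for $l-1$. Then

$$
\alpha_l:=M_l\mathfrak r_{l-1}+X/\sqrt n\le2C_1^{l-1}M_lQ_{l-1}/\sqrt n. \tag{12}
$$

By Theorem 2, we also have $\|v_l\|\le M_l\|v_{l-1}\|+2X\le3^lM_lQ_{l-1}$. For a ReLU layer, Lemma 2 gives $\mathfrak r_l\le3\alpha_l$, which proves (11).

*Hidden hyperbolic layers.* Let $l\in J$. Given $u$ and $\beta_l$, choose orthonormal vectors $e_1,e_2$ whose span contains both. Let $P$ project onto the orthogonal complement of this span, and put

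$$
\pi z=(\langle e_1,z\rangle,\langle e_2,z\rangle,\|Pz\|)\in\mathbb R^3 .
$$

For each $z$, some linear isometry from $\mathbb R^3$ sends $\pi z,\pi\beta_l,\pi u$ to $z,\beta_l,u$. Since $\Psi$ commutes with linear isometries,

$$
\langle u,v_l\rangle=\big\langle\pi u,\ \kappa^{-1}\Psi(\kappa\pi z_l,\kappa\pi\beta_l)\big\rangle .
$$

The right side is one fixed function of nine scalars. By Theorem 2, its Lipschitz constants in $\pi z_l$, $\pi\beta_l$, and $\pi u$ are at most $6\operatorname{shc}(\kappa B_l)$, $\operatorname{shc}(\kappa B_l)$, and $3^lM_lQ_{l-1}$.

Each coordinate of $\pi z_l$ has complexity at most $3\alpha_l$ by Lemma 2. The other coordinates do not depend on the input. Thus (10) yields

$$
\mathfrak r_l\le C\Big(\operatorname{shc}(\kappa B_l)\,\alpha_l+\frac{\operatorname{shc}(\kappa B_l)X+3^lM_lQ_{l-1}}{\sqrt n}\Big)\le\frac{CC_1^{l-1}Q_l}{\sqrt n}.
$$

The constant $C$ does not depend on $C_1$, so (11) follows.

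*The last block and the classifier.* Fix $k$ and use (7). Choose orthonormal vectors $e_1,e_2,e_3$ with $y=\|y\|e_1$ whose span contains $\beta_L$ and $\nu_k$. Define $\pi$ as before, now with values in $\mathbb R^4$. The vector $\pi y$ is the same for all $w$. By the same invariance, $g_k$ is one fixed function of

$$
\pi z_L,\quad r,\quad\pi\beta_L,\quad\pi\nu_k,\quad\chi(s_k),\quad\Lambda_k,
$$

where $\chi$ is taken from Theorem 3 with $\omega=\kappa(R+B_L)$.

Clipping is 1-Lipschitz in $z$ and in $r$, and the signed distance in (7) is at most $2\omega$ in absolute value. Theorems 1 and 3 and Lemma 2 give the following bounds.

| Argument | Lipschitz constant of $g_k$ | Complexity of each coordinate |
|---|---|---|
| $\pi z_L$ | $2\Lambda\Gamma_L$ | $3\alpha_L$ |
| $r,\ \pi\beta_L$ | $2\Lambda\Gamma_L$ | $X/\sqrt n$ |
| $\pi\nu_k$ | $2\Lambda\sinh(\omega)/\kappa$ | $1/\sqrt n$ |
| $\chi(s_k)$ | $2\Lambda/\kappa$ | $3\sinh(\omega)/\sqrt n$ |
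| $\Lambda_k$ | $8X$ | $\Lambda/\sqrt n$ |

For $s,t\ge0$, the inequalities $\cosh s\le(1+s)\operatorname{shc}s$ and $\sinh t\le\min\{1,t\}e^t$ imply $\sinh(s+t)\le2(s+t)e^t\operatorname{shc}s$. Hence $\sinh\omega\le4\kappa X\Gamma_L$. By (10), and by (12) with $l=L$,

$$
\mathfrak R\{g_k\}\le C\Lambda\Gamma_L\alpha_L\le CC_1^{L-1}\mathcal C(c)/\sqrt n .
$$

By vector contraction, the loss class has complexity at most $\sqrt2G\sum_k\mathfrak R\{g_k\}$. Symmetrization completes the proof. ∎

### 4.3 Learned Curvatures

Curvature learning selects $c$ after seeing the sample, so it needs a bound that holds for all $c$ at once.

**Corollary 1.** *Let $y=0$, and let the data be Euclidean features $v_0$, embedded as $x=\operatorname{expm}_0(v_0)$. Put $\Sigma=R+B_L+\sum_{l\in J}B_l$ and $\Upsilon=2+\kappa\Sigma+|\log_2(\kappa\Sigma)|$. For a loss as in Theorem 5, with probability at least $1-\delta$, every $c>0$, $w\in\mathcal W$, and $r\le R$ satisfy*

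$$
\mathcal L_{\mathcal D}(w,c)\le\mathcal L_{\mathcal S}(w,c)+2e\,C_0^LGK\frac{\mathcal C(c)}{\sqrt n}+\sqrt{\frac{\log(3\Upsilon^2/\delta)}{2n}} .
$$

*Proof.* Set $\kappa_j=j/\Sigma$ for $j\ge1$ and $\kappa_j=2^{j-1}/\Sigma$ for $j\le0$. Apply Theorem 5 at each $\kappa_j$, with $2\Lambda$ in place of $\Lambda$ and failure probability $\delta/(3(1+|j|)^2)$. These probabilities sum to less than $\delta$.

Let $\kappa\in(\kappa_{j-1},\kappa_j]$ and $t=\kappa/\kappa_j\in[1/2,1]$. Multiply $W_1$, $r$, and all $\tau_l,\beta_l,\beta_k'$ by $t$, and divide all $a_k'$ by $t$. The new network at $\kappa_j$ has preactivations $tz_l$. By (7), it has the same logits as the original network at $\kappa$, and it lies in the class with $2\Lambda$.

Since $(\log\operatorname{shc})'\le1$ and $\kappa_j-\kappa\le1/\Sigma$, the factor $\Gamma$ grows by at most a factor $e$. Finally, $1+|j|\le\Upsilon$. ∎

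## 5 Optimality of the Bounds

It remains to ask whether the sharpness term could replace the factor $\Gamma(c)$. To show that it cannot, we construct a network whose first layer splits the sample into two groups, each with almost balanced labels. No change to the later layers can then raise the training loss much above $1/2$. The population loss is nevertheless larger than $1/2$.

### 5.1 Lower Bound

**Theorem 6.** *Let $K=2$, $y=0$, and $r=R$, and let all widths be at least 2. Let $\ell$ be one minus the softmax probability of the correct label. Put*

$$
\mu=\min\{1,\Lambda/\kappa,\Lambda R\},\qquad\rho_0=10^{-2L-3}\min\{1,\Lambda,1/\kappa\}.
$$

*For every $n\ge2$ and $0\le\rho\le\rho_0$, there is a distribution with $\|v_0\|\le X$ such that, with probability at least $3/4$,*

$$
\sup_{w\in\mathcal W}\big[\mathcal L_{\mathcal D}(w)-\mathcal L_{\mathcal S}^\rho(w)\big]\ge\frac{18^{-L}}{400}\min\Big\{\mu,\ \mu\sqrt{\frac{m_0}n},\ \frac{\mathcal C(c)}{\sqrt n}\Big\}-\frac5{\sqrt n}.
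$$

*Proof.* Write $\mathcal C=\mathcal C(c)$ and set

$$
N=2\Big\lfloor\frac{\min\{m_0,n\}}2\Big\rfloor,\quad\eta=\frac14\sqrt{\frac Nn},\quad\gamma=\min\Big\{6^{-L}\mu,\frac{\mathcal C}{\sqrt N}\Big\},\quad X'=\frac{\gamma\sqrt N}{\mathcal C}X\le X .
$$

Let $e_i$ denote standard basis vectors. The input is $v_0=X'e_i$, with $i$ uniform on $[N]=\{1,\dots,N\}$. The label $\iota\in\{\pm1\}$ has conditional mean $-\eta$ for $i\in I=\{1,\dots,N/2\}$, and $+\eta$ otherwise.

Let $q_i$ be the sum of the sample labels observed at input $i$, divided by $n$, and let $q(U)=\sum_{i\in U}q_i$. Identify the label $+1$ with class 1, and let $\phi_w(i)=\tanh((g_1-g_2)/2)$ at input $i$. Then

$$
\ell=\tfrac12(1-\iota\,\phi_w(i)),\qquad\mathcal L_{\mathcal S}(w)=\tfrac12-\tfrac12\sum_iq_i\phi_w(i). \tag{13}
$$

*Step 1: a family of networks.* For $U\subseteq I$, define $w_U\in\mathcal W$ as follows.

- The matrices are $W_1=M_1N^{-1/2}e_2\mathbf 1_U^\top$ and $W_l=M_le_2e_2^\top$ for $l\ge2$.
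- ReLU layers have $\tau_l=0$. Layers $l\in J$ have $\beta_l=-\tau_l=B_le_1$.
- The last block has $\tau_L=Re_1$ and $\beta_L=B_Le_1$.
- The classifier has $\beta_1'=\beta_2'=0$ and $a_1'=-a_2'=\Lambda e_2/2$.

Let $\xi_l=\langle e_2,z_l\rangle$. For $i\notin U$, all $\xi_l$ vanish and $\phi_{w_U}(i)=0$. For $i\in U$, compare $\xi_l$ with

$$
\bar\xi_l=\frac{X'}{\sqrt N}\prod_{j\le l}M_j\prod_{j\in J,\,j<l}\operatorname{shc}(\kappa B_j),\qquad\text{noting that }\ \bar\xi_L=\frac\gamma{\Lambda\Gamma_L}.
$$

We have $\xi_1=\bar\xi_1$, and induction gives $3^{1-l}\bar\xi_l\le\xi_l\le6^{l-1}\bar\xi_l$. Indeed, ReLU preserves $\xi_l\ge0$. At a layer $l\in J$, Proposition 1(a) applies because

$$
6\operatorname{shc}(\kappa B_l)\kappa\xi_l\le6^L\kappa\gamma/\Lambda\le1.
$$

Similarly, $\xi_L\le6^L\gamma/\Lambda\le R$, so Proposition 1(b) gives

$$
g_1=-g_2\ge\frac{2\Lambda}\kappa\sinh^{-1}\Big(\frac{3^{-L}\kappa\gamma}\Lambda\Big).
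$$

On $[0,1]$, both $\sinh^{-1}t$ and $\tanh t$ are at least $t/2$. Thus $\phi_{w_U}(i)\ge3^{-L}\gamma/2$ for $i\in U$, and

$$
\mathcal L_{\mathcal D}(w_U)\ge\frac12+\frac{|U|}N\cdot\frac{3^{-L}\gamma\eta}4 . \tag{14}
$$

*Step 2: the choice of $U$.* Start with $U=\{i\in I:q_i\ge0\}$. While $q(U)>0$ and $U\ne I$, add the smallest index of $I\setminus U$. The final set satisfies $|q(U)|\le\|q\|+q(I)_+$.

We have $\mathbb E\|q\|^2\le1/n+\eta^2/N\le4/n$. The variables $q(I)$ and $q([N])$ have variance at most $1/n$, and means $-\eta/2$ and $0$. Therefore

$$
\mathbb E\|q\|\le\frac2{\sqrt n},\qquad\mathbb E|q(U)|\le\frac3{\sqrt n},\qquad\mathbb E|q([N])|\le\frac1{\sqrt n}. \tag{15}
$$

Suppose that input $i$ occurs $k$ times. With unbiased labels, $q_i\ge0$ has probability at least $1/2$. The relative entropy of one biased label from an unbiased one is at most $\eta^2$. By Pinsker's inequality, the bias changes this probability by at most $\eta\sqrt{k/2}$, whose mean is at most $\eta\sqrt{n/(2N)}<1/4$. Hence $\mathbb E|U|\ge N/8$, and (14) gives

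$$
\mathbb E\,\mathcal L_{\mathcal D}(w_U)\ge\frac12+\frac{3^{-L}}{128}\gamma\sqrt{\frac Nn}. \tag{16}
$$

*Step 3: the perturbed training loss.* Let $\|\epsilon\|\le\rho$, and let $\epsilon_1$ be its component in $W_1$. Then

$$
\phi_{w_U+\epsilon}(i)=F\big(X'(W_1+\epsilon_1)e_i\big),
$$

where $F$, with values in $[-1,1]$, is the rest of the perturbed network.

Since $\rho\le\min\{1,\Lambda/2,1/\kappa\}$, the perturbed network obeys the following bounds.

- Each matrix has operator norm at most $2M_l$.
- Each hidden hyperbolic layer is $6e\operatorname{shc}(\kappa B_l)$-Lipschitz, by Theorem 2.
- Each scale satisfies $\Lambda_k\le2\cosh^2(1/2)(\Lambda/2+\rho)\le3\Lambda$. By Theorem 1, each logit is then $6e\Lambda\Gamma_L$-Lipschitz in $z_L$.

As $12e<33$ and $M_1\ge1$, the Lipschitz constant of $F$ is at most $33^L\mathcal C/X$.

The vector $X'W_1e_i$ takes one value on $U$ and one value on $[N]\setminus U$. By Cauchy–Schwarz, $\sum_i|q_i|\,\|\epsilon_1e_i\|\le\rho\|q\|$. Hence, uniformly in $\epsilon$,

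$$
\Big|\sum_iq_i\phi_{w_U+\epsilon}(i)\Big|\le2|q(U)|+|q([N])|+33^L\gamma\sqrt N\rho\,\|q\| .
$$

By (13) and (15),

$$
\mathbb E\,\mathcal L^\rho_{\mathcal S}(w_U)\le\frac12+\frac4{\sqrt n}+33^L\rho\,\gamma\sqrt{\frac Nn}. \tag{17}
$$

*Step 4: conclusion.* We have $33^L\rho\le3^{-L}/256$. By (16) and (17), the supremum in the theorem has mean at least

$$
\frac{3^{-L}}{256}\gamma\sqrt{\frac Nn}-\frac4{\sqrt n}.
$$

Changing one example changes the supremum by at most $1/n$. By McDiarmid's inequality, it falls more than $1/\sqrt n$ below its mean with probability at most $e^{-2}<1/4$. Substituting $\gamma$, and using $N\ge\min\{m_0,n\}/2$ and $256\sqrt2<400$, proves the theorem. ∎

### 5.2 Curvature Analysis for the Generalization of HNNs

Consider the setting of Theorem 6 with $\Lambda\ge\max\{\kappa,1/R\}$, so that $\mu=1$. Let $\mathcal E^*$ be the smallest remainder such that, for every distribution with $\|v_0\|\le X$, the inequality

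$$
\mathcal L_{\mathcal D}\le\mathcal L_{\mathcal S}+\mathcal L_{\mathcal S}^{\rm sharp}+\mathcal E^*
$$

holds throughout $\mathcal W$ with probability at least $1/2$. Assume that $n$, $m_0$, and $\mathcal C(c)$ exceed a constant depending only on $L$. The term $5/\sqrt n$ in Theorem 6 is then absorbed.

**High dimension.** If $m_0\ge n$, Theorems 5 and 6 give

$$
\mathcal E^*\asymp\min\Bigg\{1,\ \frac{\Lambda X\prod_lM_l}{\sqrt n}\;e^{2\sqrt cB_L}\,\frac{\sinh(2\sqrt cR)}{2\sqrt cR}\prod_{l\in J}\frac{\sinh(2\sqrt cB_l)}{2\sqrt cB_l}\Bigg\},
$$

with implied constants depending only on $L$.

**Any input dimension.** If $m_1=\dots=m_L=2$, then $d\asymp m_0$. For $\rho>0$, Theorems 4–6 show that $\mathcal E^*$ has order

$$
\min\big\{1,\ \sqrt{d/n},\ \mathcal C(c)/\sqrt n\big\},
$$

up to the logarithms in Theorem 4. Both upper bounds are thus needed.

**The cost of curvature.** We have $\Gamma(c)\to1$ as $c\to0$. In general,

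$$
\log\Gamma(c)=2\sqrt c\,\Sigma-O\big(L\log(2+\sqrt c\,\Sigma)\big).
$$

At fixed depth, curvature therefore costs a bounded factor exactly when $\sqrt c\,\Sigma$ is bounded. Beyond that range, the sample size needed for a uniform guarantee in high dimension grows as $e^{4\sqrt c\,\Sigma}$, up to polynomial factors. Clipping the last feature controls only the summand $R$ of $\Sigma$. Every Möbius bias contributes to the exponent as well.

## 6 Conclusion

We have shown that the sharpness bound for HNNs needs no additive geometric error. In a dimension-free bound, curvature enters through the factor $\Gamma(c)$. This factor is optimal at every fixed depth, even when a small-radius sharpness term is included.

The upper and lower bounds differ by a factor exponential in the depth, and we have not optimized the dependence on the number of classes. The lower bound concerns guarantees that are uniform over $\mathcal W$ with $\rho\le\rho_0$. It does not describe larger radii or a particular training algorithm. In (4), each hidden nonlinearity is followed by an affine map, and we leave open the case of a coordinatewise activation placed directly after a Möbius bias.
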